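# Kernel-weighted specification testing under arbitrary distributions: exact conditions and exact rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel-weighted test of a parametric conditional mean is known to have a Gaussian null limit for many singular laws of the regressors. We remove all restrictions on that law. We give a condition on the law and the bandwidth that is necessary and sufficient for the Gaussian limit, and it fails for some absolutely continuous laws. For models with bounded derivatives, we prove an Edgeworth expansion for the feasible self-normalized statistic that is uniform over all laws and bandwidths. The expansion needs four moments of the errors and no Cramér condition, and it identifies the exact order of the Gaussian approximation error. A multiplier bootstrap remains valid when the Gaussian limit fails and improves on it when it holds.

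## 1. Introduction

A standard way to check a parametric regression model is to add up kernel-weighted products of residuals at nearby observations [13, 16, 21]. The null distribution of such a statistic is shaped by the law $F_X$ of the regressors. That law may have discrete, absolutely continuous and singular continuous parts, while the classical theory is written for a smooth density.

Kankanala and Zinde-Walsh [15] showed that the density can be dispensed with. Their main result (Theorems 3.8 and 3.9 there) gives a standard Gaussian limit for the self-normalized statistic $\hat\tau_n$ of Zheng [21]. It requires a continuous law on $\mathbb R^q$ whose small ball probabilities satisfy an averaged doubling condition and a third moment condition, and bandwidths with $h_n\to0$ and $nh_n^q\to\infty$. They also point out that atoms produce non-Gaussian limits and that convergence may be slow for strongly singular laws. Kernel regression under such laws is treated in [20].

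In this paper we determine when the Gaussian limit holds, how accurate it is, and what can replace it. The law $F_X$ is arbitrary and may change with the sample size. Write $F_X(x,h)=\mathbb P(\|X-x\|_\infty\le h)$. The answers depend on
$$r(h)=\mathbb E[F_X(X,h)],\qquad \Lambda(h)=\frac{\mathbb E[F_X(X,h)^2]}{r(h)^{3/2}}.\tag{1}$$

Theorem 3.3 treats the underlying U-statistic. Theorem 3.4 shows that, for estimators of least squares type,
$$\hat\tau_n\to_d N(0,1)\quad\Longleftrightarrow\quad \Lambda(h_n)\to0\ \text{ and }\ n^2r(h_n)\to\infty .$$
Theorem 3.5 gives a finite sample Edgeworth expansion whose constant does not depend on $F_X$ or $h_n$. It implies that, for every law and every bandwidth sequence allowed in [15], the Kolmogorov distance from $\hat\tau_n$ to $N(0,1)$ has exact order $\Lambda(h_n)$. Theorem 3.6 shows that a multiplier bootstrap needs only $n^2r(h_n)\to\infty$, and gives conditions under which its error is $o_{\mathbb P}(\Lambda(h_n))$.

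Edgeworth expansions for kernel specification tests were obtained by Fan and Linton [8] and Gao and Gijbels [9] for regressors with a regular density. In that setting the expansion of [8] has more terms than ours. Central limit theorems and Berry–Esseen bounds for general degenerate U-statistics [5, 6, 12] apply to the infeasible statistic, without self-normalization or estimated parameters. Gaussian chaos approximations go back to Rotar' [19]. Recent versions include Cai and Hu [3], whose bootstrap is for positive semidefinite kernels, and Liu, Liu, Shao, Shi and Xu [17], whose sharp rates are for a fixed kernel and law. The wild bootstrap for smoothing tests is due to [13, 16], and projected multipliers are used with fixed kernels in [7]. We know of no earlier necessary condition, exact rate or expansion for $\hat\tau_n$ that holds for all $F_X$.

As in [11], we condition on the regressors. The proofs then rest on a geometric fact: a point with many neighbors forces many other pairs to be neighbors. We combine this with the symmetrization inequality of Götze [10, 2] and a block splitting of remainders of the kind used in [17].

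Section 2 sets out the model and assumptions, Section 3 states the results, and Section 4 concludes. The supplement contains the auxiliary lemmas and remaining proofs.

## 2. Framework and assumptions

We work under the null hypothesis
$$Y=g(X,\beta_0)+u,\qquad \mathbb E(u\mid X)=0,\qquad X\in\mathbb R^q,\quad \beta_0\in\mathbb R^p .$$
Let $\hat u_i=Y_i-g(X_i,\hat\beta)$. Let $A$ be the matrix with $A_{ij}=K((X_i-X_j)/h_n)$ for $i\ne j$ and $A_{ii}=0$. The test statistic of [15, 21] and its infeasible counterpart are
$$\hat\tau_n=\sqrt{\frac n{n-1}}\,\frac{\hat u'A\hat u}{\hat s},\qquad \hat s^2=2\sum_{i,j}A_{ij}^2\hat u_i^2\hat u_j^2,\qquad U_n=\frac{u'Au}{n(n-1)} .$$
A ratio with zero denominator is set to zero. The bandwidth $h_n>0$ is deterministic and need not tend to zero.

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm. For a matrix $M$, $M_{i\cdot}$ is its $i$th row, and $\|M\|_{op}$, $\|M\|_F$ and $\|M\|_{(k)}$ are its operator, Frobenius and Schatten $k$-norms. The symbols $\mathbb P_X$ and $\mathbb E_X$ denote conditioning on $X_1,\dots,X_n$. Let $m(h)=\sup_xF_X(x,h)$, let $r_n,\Lambda_n,m_n$ be the values of $r,\Lambda,m$ at $h_n$, and put
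$$N_n=n\sqrt{r_n},\qquad \varepsilon_n=\Lambda_n+N_n^{-1},\qquad \lambda_n=\sqrt{\varepsilon_n/N_n}.\tag{2}$$
Thus $N_n^2$ is of the order of the expected number of pairs within distance $h_n$. Jensen's inequality gives $\Lambda_n\ge\sqrt{r_n}$, so $n^{-1/2}\le\lambda_n\le\varepsilon_n$. With $\Phi$ and $\varphi$ the standard normal distribution function and density, define
$$\Phi_{b,\kappa}(x)=\Phi(x)-\varphi(x)\{b+\kappa(x^2-1)/6\}.$$
Positive constants $c,C$, and those implicit in $\asymp$, depend only on $p$, $q$ and the constants $B,J$ below.

### 2.2. Assumptions

The law of $(u,X)$ and the model may depend on $n$. Uniform integrability refers to this dependence. The constant $B\ge1$ and the integer $J\ge1$ are fixed.

**Assumption 1.** The pairs $(u_i,X_i)$, $i\le n$, are i.i.d. with $\mathbb E(u|X)=0$, $\mu_2(X):=\mathbb E(u^2|X)\ge1/B$ and $\mathbb E(u^4|X)\le B$.

**Assumption 2.** $K$ is measurable, $K(-x)=K(x)$, and $B^{-1}\mathbb 1\{\|x\|_\infty\le1/J\}\le K(x)\le\mathbb 1\{\|x\|_\infty\le1\}$.

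**Assumption 3.** (i) $\zeta:=\sqrt n(\hat\beta-\beta_0)=O_{\mathbb P}(1)$. (ii) There are functions $\dot g$ and $\epsilon_n^g$, with $\|\dot g(X)\|^2$ uniformly integrable and $\mathbb E[\epsilon_n^g(X)^2]\to0$, such that for large $n$, almost surely,
$$|g(X,\beta_0+t)-g(X,\beta_0)-\dot g(X)'t|\le\epsilon^g_n(X)\|t\|\quad\text{for all }\|t\|\le n^{-1/4}.$$

**Assumption 4.** $\zeta=V+o_{\mathbb P}(1)$, where $V=n^{-1/2}\sum_i\ell(X_i)u_i$ and $\|\ell(X)\|^2$ is uniformly integrable.

**Assumption 5.** (i) On $\|\beta-\beta_0\|\le1/B$, the map $\beta\mapsto g(X,\beta)$ is twice continuously differentiable, with gradient and Hessian bounded by $B$. Its gradient at $\beta_0$ is $\dot g(X)$. (ii) With $V$ as above and $\|\ell(X)\|\le B$,
$$\mathbb P\big(\|\zeta-V\|>Bn^{-1/4}(1+\|V\|)\big)\le Bn^{-1/2}.$$

Since $\hat\tau_n$ is unchanged when $K$ is multiplied by a positive constant, the conditions of [15] imply Assumptions 1–3. For Assumption 3(ii), use dominated convergence. Assumptions 1–3 require neither a differentiable kernel nor a second derivative of $g$. Assumption 4 is the usual expansion for weighted or unweighted nonlinear least squares.

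Assumption 5 implies Assumptions 3 and 4 and is used only for rates. It holds, after enlarging $B$, for least squares in a model $z(X)'\beta$ with $z(X)$ bounded and the eigenvalues of $\Gamma=\mathbb E[zz']$ bounded away from zero. Indeed, $\zeta=\hat\Gamma^{-1}\Gamma V$ for $\ell=\Gamma^{-1}z$ and the sample analogue $\hat\Gamma$, and Chebyshev's inequality gives $\mathbb P(\|\hat\Gamma-\Gamma\|_{op}>cn^{-1/4})\le Cn^{-1/2}$.

## 3. Main results

Section 3.1 reduces the relevant moments to sums over a grid, and Section 3.2 evaluates them in examples. Section 3.3 treats $U_n$ and Section 3.4 treats the feasible test. Assumptions 1 and 2 are in force throughout.

### 3.1. Bounds for moments

Partition $\mathbb R^q$ into cells $\mathcal C_a=(h/J)(a+[0,1)^q)$, $a\in\mathbb Z^q$. Put $w_a=\mathbb P(X\in\mathcal C_a)$ and $\pi_k=\sum_aw_a^k$. The following comparison is a familiar one in multifractal analysis.

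**Lemma 3.1.** *For every $F_X$, every $h>0$ and $2\le k\le5$,*
$$\pi_k\le\mathbb P\Big(\max_{i,j\le k}\|X_i-X_j\|_\infty\le h/J\Big)\le\mathbb P\Big(\max_{i\le k}\|X_i-X_1\|_\infty\le4h\Big)\le C\pi_k.\tag{3}$$
*Hence $r(h)\asymp r(4h)\asymp\pi_2$ and $\Lambda(h)\asymp\pi_3/\pi_2^{3/2}$. Moreover $m(h)\asymp\max_aw_a$, and $\theta=m(h)/\sqrt{r(h)}$ satisfies*
$$\theta\le C,\qquad c\theta^3\le\Lambda(h)\le C\theta,\qquad c\theta^4\le\frac{\mathbb E[F_X(X,h)^3]}{r(h)^2}\le C\theta^2.\tag{4}$$

*Proof.* The first inequality in (3) comes from the event that all $k$ points share a cell. Points within distance $4h$ have cell indices within distance $4J$. The last probability is therefore at most a sum of boundedly many terms $\sum_aw_aw_{a+v_2}\cdots w_{a+v_k}$, and each is at most $\pi_k$ by Hölder's inequality.

Next, $\mathbb E[F_X(X,h)^{k-1}]=\mathbb P(\max_{i\le k}\|X_i-X_1\|_\infty\le h)\asymp\pi_k$. Each cell lies in a cube of radius $h$, and each such cube meets at most $C$ cells, so $m(h)\asymp w_*:=\max_aw_a$. Finally, (4) follows from $w_*^k\le\pi_k\le w_*^{k-2}\pi_2$. ∎

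Thus the doubling condition in Assumption 4(i) of [15] holds for every law. Inequalities of this type are known from Alon and Yuster [1]. By (4), Assumptions 4(ii) and 6 of [15] are both equivalent to $\Lambda(h)\to0$ as $h\to0$.

From now on the grid is taken at $h=h_n$, and $i\in\mathcal C_a$ means $X_i\in\mathcal C_a$. Let $d_i$ be the number of $j\ne i$ with $\|X_i-X_j\|_\infty\le h_n$, and let $D_a=\sum_{i\in\mathcal C_a}d_i$. With $\sigma_i^2=\mu_2(X_i)$, define
$$s^2=2\sum_{i,j}A_{ij}^2\sigma_i^2\sigma_j^2,\qquad L=s^{-3}\sum_id_i^2,\qquad\lambda^2=s^{-4}\sum_id_i^2 .$$
Then $s^2$ is the conditional variance of $u'Au$, and $s\asymp\|A\|_F$. Write $\bar s^2=\mathbb Es^2=n(n-1)v_n^2$, where $v_n^2=2\mathbb E[A_{12}^2\sigma_1^2\sigma_2^2]$. By (3), $v_n^2\asymp r_n$ and $\bar s\asymp N_n$.

**Lemma 3.2.** *(i) For every configuration of the regressors with $s>0$,*
$$\sum_aD_a^{3/2}\le CLs^3,\qquad n^{-1/2}\le C\lambda,\qquad\lambda\le CL,\qquad\frac1n\sum_id_i^2\le CL^2s^2 .$$

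*(ii) Let $N_n\ge1$. Then $\|\sum_id_i^2\|_{L^2}\le CN_n^3\varepsilon_n$. If $|f(x,y)|\le\mathbb 1\{\|x-y\|_\infty\le h_n\}$, then $\sum_{i\ne j}f(X_i,X_j)$ has variance at most $CN_n^4\lambda_n^2$.*

*Proof.* (i) Let $n_a$ be the number of points in $\mathcal C_a$. If $D_a>0$, each of them has $d_i\ge\max(1,n_a-1)\ge n_a/2$, so $n_a^2\le2D_a$. Hence
$$D_a^2\le n_a\sum_{i\in\mathcal C_a}d_i^2\le\sqrt{2D_a}\sum_{i\in\mathcal C_a}d_i^2,$$
which gives the first bound. Since $\sum_id_i\ge cs^2$, we have $\sum_id_i^2\ge cs^4/n$ and $\sum_id_i^2\ge cs^2$. As $L=\lambda^2s$, these give the other three bounds.

(ii) Put $y=n^2\pi_2+n^3\pi_3$. Then $y\asymp N_n^3\varepsilon_n=N_n^4\lambda_n^2\ge1$, and $\mathbb E\sum_id_i^2\le Cy$. Expand $\sum_id_i^2$ as a sum of indicators. Two indicators with no common index are independent. Otherwise their product vanishes unless the $k\le5$ points involved lie within $4h_n$ of one another. By (3), the variance is at most $C\sum_{k=2}^5n^k\pi_k$. This is at most $Cy^2$, because $\pi_k\le\pi_3^{k/3}$ for $k\ge3$. For the sum involving $f$ only $k\le3$ occurs, which gives the bound $Cy$. ∎

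In particular, if $N_n\ge1$, the event $\mathcal E=\{|s^2/\bar s^2-1|\le1/2\}$ satisfies
$$\|s^2/\bar s^2-1\|_{L^2}\le C\lambda_n,\quad\mathbb P(\mathcal E^c)\le C\lambda_n^2,\quad\|L\mathbb 1_{\mathcal E}\|_{L^2}\le C\varepsilon_n,\quad\|\lambda\mathbb 1_{\mathcal E}\|_{L^2}\le C\lambda_n.\tag{5}$$
Since $\Lambda_n\le C$, we have $\lambda_n\to0$ whenever $N_n\to\infty$.

### 3.2. Classes of distributions

In these examples the law is fixed, $h\to0$, and constants may depend on the law. A bounded set of probability at least $1/2$ meets $O(h^{-q})$ cells, so the Cauchy–Schwarz inequality always gives $r(h)\ge ch^q$.

**Example 1** (Regular measures). Suppose that $F_X(X,h)\le Ch^\gamma$ almost surely and $r(h)\asymp h^\gamma$. Then $\Lambda(h)\asymp h^{\gamma/2}$. This covers the whole class $\mathcal D$ of [15], including bounded densities and Ahlfors–David regular measures.

**Example 2** (Square integrable densities). If $F_X$ has a density $f$ with $\int f^2<\infty$, then
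$$m(h)^2\le(2h)^q\sup_x\int_{\|y-x\|_\infty\le h}f(y)^2dy=o(h^q).$$
By (4), $\Lambda(h)\to0$.

**Example 3** (A density with a pole). Let $X$ have density $(1-\gamma)x^{-\gamma}$ on $(0,1)$. Then $\pi_k\asymp h^{k(1-\gamma)}\sum_{1\le j\le1/h}j^{-k\gamma}$, which gives the following orders.

| | $0\le\gamma<\frac13$ | $\gamma=\frac13$ | $\frac13<\gamma<\frac12$ | $\gamma=\frac12$ | $\frac12<\gamma<1$ |
|---|---|---|---|---|---|
| $\Lambda(h)$ | $h^{1/2}$ | $h^{1/2}\log\frac1h$ | $h^{3/2-3\gamma}$ | $(\log\frac1h)^{-3/2}$ | $1$ |

The square of a uniform variable has $\gamma=1/2$, and its cube has $\gamma=2/3$. By the results below, convergence to the Gaussian law is logarithmic for the square and fails for the cube. The last column also shows that the exponent 2 in Example 2 cannot be lowered.

**Example 4** (Multifractal measures). Let the binary digits of $X\in[0,1]$ be independent Bernoulli$(\omega)$ variables, $0<\omega<1$. For cells of length $2^{-j}$ we have $\pi_k=t_k^{\,j}$, where $t_k=\omega^k+(1-\omega)^k$. Both moments in (1) are monotone in $h$, so $\Lambda(h)\asymp h^\gamma$ with $\gamma=\frac32\log_2t_2-\log_2t_3>0$.

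### 3.3. Limit theory

Define
$$\kappa_n=8v_n^{-3}\,\mathbb E[A_{12}A_{23}A_{31}\sigma_1^2\sigma_2^2\sigma_3^2].$$
By (3), $\kappa_n\asymp\Lambda_n$ for every law and bandwidth.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold.*

*(i) $nU_n/v_n\to_dN(0,1)$ if and only if $\Lambda_n\to0$ and $n^2r_n\to\infty$.*

*(ii) For every $n\ge3$, $\ \sup_x|\mathbb P(nU_n/v_n\le x)-\Phi_{0,\kappa_n}(x)|\le C(\varepsilon_n^{4/3}+\lambda_n)$.*

**Remark 1** (On the bandwidth). The weakest condition in [15, Remark 2] is $nr_n\to\infty$, under which the expected number of neighbors of an observation diverges. Here most observations may have no neighbor. For a bounded density our condition reads $n^2h_n^q\to\infty$, which is familiar from the theory of interpoint distances [14].

### 3.4. Specification testing

**Theorem 3.4.** *Let Assumptions 1–3 hold.*

*(i) If $\Lambda_n\to0$ and $n^2r_n\to\infty$, then $\hat\tau_n\to_dN(0,1)$.*

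*(ii) Suppose also that Assumption 4 holds or that $m_n\to0$. If $\hat\tau_n\to_dN(0,1)$, then $\Lambda_n\to0$ and $n^2r_n\to\infty$.*

The condition $m_n\to0$ holds for every fixed continuous law when $h_n\to0$. In that case the equivalence covers every root-$n$ consistent estimator.

At the next order, estimation of $\beta_0$ shifts the statistic. With $\Omega=\mathbb E[\mu_2(X)\ell(X)\ell(X)']$, the shift is
$$b_n=v_n^{-1}\mathbb E\big[A_{12}\{\dot g(X_1)'\Omega\dot g(X_2)-2\sigma_1^2\ell(X_1)'\dot g(X_2)\}\big].$$
Under Assumption 5, $|b_n|\le C\sqrt{r_n}\le C\Lambda_n$. Let $\mathcal K_n=\sup_x|\mathbb P(\hat\tau_n\le x)-\Phi(x)|$.

**Theorem 3.5.** *Let Assumptions 1, 2 and 5 hold.*

*(i) For every $F_X$, every $h_n>0$ and every $n\ge3$,*
$$\sup_x|\mathbb P(\hat\tau_n\le x)-\Phi_{b_n,\kappa_n}(x)|\le C(\varepsilon_n^{4/3}+\lambda_n).\tag{6}$$
*In particular, $\mathcal K_n\le C\{\Lambda_n+(n^2r_n)^{-1/2}\}$.*

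*(ii) If $N_n\Lambda_n\to\infty$, which holds whenever $nr_n\to\infty$, then*
$$0<\liminf_{n\to\infty}\mathcal K_n/\Lambda_n\le\limsup_{n\to\infty}\mathcal K_n/\Lambda_n<\infty .$$

**Remark 2** (On the size of the Gaussian test). If $\Lambda_n\to0$ and $N_n\Lambda_n\to\infty$, the right side of (6) is $o(\Lambda_n)$. The test with critical value $z_\alpha=\Phi^{-1}(1-\alpha)$ then rejects with probability
$$\alpha+\varphi(z_\alpha)\{b_n+\kappa_n(z_\alpha^2-1)/6\}+o(\Lambda_n).$$
This holds even for lattice errors and the uniform kernel. In Example 3 with $1/3\le\gamma\le1/2$, and in Example 4 with $\omega\ne1/2$, we have $\sqrt{r_n}=o(\Lambda_n)$. The skewness term then dominates, and the test eventually over-rejects whenever $z_\alpha>1$.

We next construct critical values that do not rely on $\Lambda_n\to0$. Let $G$ and $H$ be the $n\times p$ matrices with rows $n^{-1/2}\dot g(X_i)'$ and $n^{-1/2}\ell(X_i)'$, and put $\Pi=GH'$. Let $\hat{\mathsf U}=\operatorname{diag}(\hat u_i)$. Take an estimator $\hat\Pi$ of rank at most $p$ such that
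$$\|(\hat\Pi-\Pi)\hat{\mathsf U}\|_F=o_{\mathbb P}(1).\tag{7}$$
Draw $\eta\sim N(0,I_n)$ independently of the data, and set
$$u^*=(I-\hat\Pi)\hat{\mathsf U}\eta,\qquad\tau_n^*=u^{*\prime}Au^*/\hat s .$$
Let $\mathbb P^*$ denote probability given the data, and let $c^*_\alpha$ be the $(1-\alpha)$-quantile of $\tau_n^*$ under $\mathbb P^*$, where $0<\alpha<1$.

**Theorem 3.6.** *Let Assumptions 1–4 and (7) hold, and let $n^2r_n\to\infty$.*

*(i) The Lévy distance between $\mathbb P^*(\tau_n^*\le\cdot)$ and $\mathbb P_X(\hat\tau_n\le\cdot)$ tends to zero in probability. For every $\epsilon>0$, $\limsup_n\mathbb P(\hat\tau_n>c_\alpha^*+\epsilon)\le\alpha$.*

*(ii) If $m_n\to0$, then $\mathbb P(\hat\tau_n>c^*_\alpha)\to\alpha$. In this case Assumption 4 and (7) can be dropped by taking $\hat\Pi=0$.*

*(iii) Suppose that Assumption 5 holds, $\Lambda_n\to0$, $N_n\Lambda_n\to\infty$, and the largest row norm of $(\hat\Pi-\Pi)\hat{\mathsf U}$ is $o_{\mathbb P}(n^{-1/2})$. Then*
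$$\sup_x|\mathbb P^*(\tau_n^*\le x)-\mathbb P(\hat\tau_n\le x)|=o_{\mathbb P}(\Lambda_n).$$

**Remark 3** (On implementation and atoms). For linear least squares with $\Gamma$ as in Section 2.2, $\hat\Pi$ can be the hat matrix. Then
$$(\hat\Pi-\Pi)\hat{\mathsf U}=G(\hat\Gamma^{-1}-\Gamma^{-1})G'\hat{\mathsf U},\qquad\|G'\hat{\mathsf U}\|_F=O_{\mathbb P}(1).$$
This gives (7), and also the row condition in (iii) when $z(X)$ is bounded. The slack $\epsilon$ in (i) allows for degenerate limits, which can occur when the model fits every atom exactly. For instance, $\hat\tau_n\to-1/\sqrt2$ in probability when $X$ is constant and an intercept is fitted.

## 4. Discussion

Two functionals of the law of the regressors govern the null distribution of the test. The expected number of close pairs decides whether a Gaussian quadratic form approximates the statistic, and $\Lambda(h_n)$ measures how far that form is from normal. Absolute continuity is neither necessary nor sufficient for a Gaussian limit.

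Some questions remain. When $N_n\Lambda_n$ stays bounded, Theorem 3.5 gives an upper bound but not the exact order. The rates use bounded derivatives of the model, and all our results use a nonnegative kernel with compact support. We have not revisited the local power analysis of [15].

## References

1. Alon, N. and Yuster, R. (1995). The 123 theorem and its extensions. *J. Combin. Theory Ser. A* **72**, 322–331.
2. Bentkus, V. and Götze, F. (1999). Optimal bounds in non-Gaussian limit theorems for U-statistics. *Ann. Probab.* **27**, 454–521.
3. Cai, L. and Hu, Q. (2026). Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. arXiv:2609.20529.
4. Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**, 233–248.
5. de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75**, 261–277.
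6. Döbler, C. (2023). The Berry–Esseen bound in de Jong's CLT. arXiv:2307.03189.
7. Escanciano, J. C. (2024). A Gaussian process approach to model checks. *Ann. Statist.* **52**.
8. Fan, Y. and Linton, O. (2003). Some higher-order theory for a consistent non-parametric model specification test. *J. Statist. Plann. Inference* **109**, 125–154.
9. Gao, J. and Gijbels, I. (2008). Bandwidth selection in nonparametric kernel testing. *J. Amer. Statist. Assoc.* **103**, 1584–1594.
10. Götze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. *Z. Wahrsch. Verw. Gebiete* **50**, 333–355.
11. Guerre, E. and Lavergne, P. (2005). Data-driven rate-optimal specification testing in regression models. *Ann. Statist.* **33**, 840–870.
12. Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14**, 1–16.
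13. Härdle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. *Ann. Statist.* **21**, 1926–1947.
14. Jammalamadaka, S. R. and Janson, S. (1986). Limit theorems for a triangular scheme of U-statistics with applications to inter-point distances. *Ann. Probab.* **14**, 1347–1358.
15. Kankanala, S. and Zinde-Walsh, V. (2022). Kernel-weighted specification testing under general distributions. arXiv:2204.01683.
16. Li, Q. and Wang, S. (1998). A simple consistent bootstrap test for a parametric regression function. *J. Econometrics* **87**, 145–165.
17. Liu, C., Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Berry–Esseen bounds for degenerate U-statistics. arXiv:2612.30656.
18. Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.
19. Rotar', V. I. (1979). Limit theorems for polylinear forms. *J. Multivariate Anal.* **9**, 511–530.
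20. Schafgans, M. and Zinde-Walsh, V. (2026). Multivariate kernel regression in vector and product metric spaces. arXiv:2601.03750.
21. Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. *J. Econometrics* **75**, 263–289.

---

# Supplement

Put $\Sigma=\operatorname{diag}(\sigma_i)$, $M_0=\Sigma A\Sigma/s$ and $\kappa_X=8\operatorname{tr}M_0^3$. Note that $2\|M_0\|_F^2=1$ when $s>0$. Throughout, $\eta\sim N(0,I_n)$ is independent of the data and $Z\sim N(0,1)$.

A vector $y$ is *admissible* if, given the regressors, its coordinates are independent with mean zero, variances $\sigma_i^2$ and fourth moments at most $3B$. Both $u$ and $\Sigma\eta$ are admissible. Expanding the fourth moment of each row and applying Minkowski's inequality gives
$$\mathbb E_X\|My\|^4\le C\|M\|_F^4\tag{S1}$$
for admissible $y$ and any matrix $M$ determined by the regressors. A function of $y$ has *order $k$* if it is a finite sum of integrable terms, each depending on at most $k$ coordinates.

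We use Esseen's concentration and smoothing inequalities [18]. If $\xi$ has characteristic function $\chi$, then for all $\delta,t_0>0$,
$$\sup_x\mathbb P(|\xi-x|\le\delta)\le C\delta\int_{|t|\le1/\delta}|\chi(t)|\,dt,\tag{S2}$$
$$\sup_x|\mathbb P(\xi\le x)-\Phi_{b,\kappa}(x)|\le C\int_{|t|\le t_0}\frac{|\chi(t)-\chi_{b,\kappa}(t)|}{|t|}dt+\frac{C(1+|b|+|\kappa|)}{t_0},\tag{S3}$$
where $\chi_{b,\kappa}(t)=e^{-t^2/2}\{1+\mathrm ibt+\kappa(\mathrm it)^3/6\}$.

## 5. Auxiliary lemmas

**Lemma 5.1.** *If $M_{ij}=0$ whenever $\|X_i-X_j\|_\infty>h_n$, then*
$$\|M\|_{(3)}^3\le C\sum_a\Big(\sum_{i\in\mathcal C_a}\|M_{i\cdot}\|^2\Big)^{3/2}.$$
*In particular, $\|M_0\|^3_{(3)}\le CL$ and $|\kappa_X|\le CL$.*

*Proof.* Write $M=\sum_{\|v\|_\infty\le J}M^v$, where $M^v$ keeps the blocks with rows in $\mathcal C_a$ and columns in $\mathcal C_{a+v}$, for all $a$. These blocks have disjoint rows and disjoint columns. Hence $\|M^v\|_{(3)}^3$ is the sum of their cubed Schatten 3-norms, and each such norm is at most the Frobenius norm. Apply the triangle inequality, and then Lemma 3.2(i). ∎

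**Lemma 5.2.** *Let $M,E$ be fixed symmetric matrices with $2\|M\|_F^2=1$. Suppose that $\|M\|_{(3)}^3$, $\|E\|_{(1)}$ and $|b|$ are at most $\delta\le1$. Put $\kappa=8\operatorname{tr}M^3$, and let $\chi$ be the characteristic function of $Q=b+\eta'(M+E)\eta-\operatorname{tr}(M+E)$. Then*
$$\int_{|t|\le\delta^{-2}}\frac{|\chi(t)-\chi_{b,\kappa}(t)|}{|t|}dt\le C\delta^{4/3},\qquad\sup_x|\mathbb P(Q\le x)-\Phi_{b,\kappa}(x)|\le C\delta^{4/3}.$$

*Proof.* Let $\theta_k$ be the eigenvalues of $M+E$. Hölder's inequality for Schatten norms and $\|M\|_{op}\le\delta^{1/3}$ give
$$2\sum\theta_k^2=1+O(\delta^{4/3}),\qquad8\sum\theta_k^3=\kappa+O(\delta^{5/3}),\qquad\sum\theta_k^4=O(\delta^{4/3}).$$
We have $\chi(t)=e^{\mathrm ibt}\prod_k(1-2\mathrm it\theta_k)^{-1/2}e^{-\mathrm it\theta_k}$. The fourth derivative of $x\mapsto\log(1-2\mathrm ix)$ is bounded on $\mathbb R$, so
$$\log\chi(t)=-t^2/2+\mathrm ibt+\kappa(\mathrm it)^3/6+O\big(\delta^{4/3}(t^2+t^4)\big).$$
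For $|t|\le\delta^{-1/6}$, this yields $|\chi-\chi_{b,\kappa}|\le C\delta^{4/3}(t^2+t^8)e^{-t^2/2}$. The modulus $|\chi(t)|=\prod_k(1+4t^2\theta_k^2)^{-1/4}$ decreases in $|t|$, so it is at most $C\exp(-\delta^{-1/3}/2)$ for larger $|t|$. Integration proves the first claim, and (S3) gives the second. ∎

The next lemma is the main step. It bounds the characteristic function far beyond the frequency $1/L$ when $\lambda$ is small relative to $L$. This is what replaces a Cramér condition.

**Lemma 5.3.** *Fix regressors with $s>0$. Let $W_0=A/s+\Xi_0$, where $\Xi_0$ is symmetric with zero diagonal, and suppose $\|\Xi_0\|_{(1)}+|b|\le C_0L$. The following hold with constants that also depend on $C_0$.*

*(i) If $L\le c$ and $R$ is a function of $u$ of order 4, then*
$$\sup_x\mathbb P_X(|u'W_0u-x|\le|R|)\le C(\mathbb E_X|R|+\lambda+L^2).$$

*(ii) $\sup_x|\mathbb P_X(b+u'W_0u\le x)-\Phi_{b,\kappa_X}(x)|\le C(\lambda+L^{4/3})$.*

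*Proof.* We drop the subscript $X$. The left side of (ii) is at most $1+CL$, so we may assume throughout that $L$, and hence $\lambda$, is small. By the Cauchy–Schwarz inequality,
$$\sum_i\|A_{i\cdot}\|^3\le\|A\|_F\Big(\sum_id_i^2\Big)^{1/2}\le C\lambda s^3.\tag{S4}$$

*Step 1: blocks.* Assign each index independently and uniformly to one of ten sets $I_l^+,I_l^-$, $l\le5$. The sum $\sum_{i\in I_l^+,j\in I_l^-}A_{ij}^2$ has mean $\|A\|_F^2/100$ and variance at most $C\sum_id_i^2=C\lambda^2s^4$. By Chebyshev's inequality, some assignment makes all five sums at least $cs^2$. Fix this assignment.

Let $y$ be admissible and $S=y'W_0y$. Let $\mathbb E_l$ integrate out the coordinates in the block $I_l^+\cup I_l^-$.

*Step 2: decay.* Put $t_0=c_1/(\lambda+L^2)$ with $c_1$ small. We claim that, whatever the values of the coordinates outside block $l$,
$$|\mathbb E_le^{\mathrm itS}|\le C(e^{-ct^2}+L^2)\qquad\text{for }|t|\le t_0.\tag{S5}$$
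Let $\bar y$ be an independent copy of $y$. For $i\in I_l^+$, put
$$\xi_i=\frac2s\sum_{j\in I_l^-}A_{ij}(y_j-\bar y_j),\qquad\omega_i=2\sum_{j\in I_l^-}\Xi_{0,ij}(y_j-\bar y_j).$$
Apply the Cauchy–Schwarz inequality in the coordinates of $I_l^+$, and write the squared modulus of the integral over $I_l^-$ using $\bar y$. The resulting exponent is affine in $(y_i)_{i\in I_l^+}$, so
$$|\mathbb E_le^{\mathrm itS}|^2\le\mathbb E\prod_{i\in I_l^+}\big|\chi_i\big(t(\xi_i+\omega_i)\big)\big|,$$
where $\chi_i$ is the characteristic function of $y_i$. Taylor's formula gives a constant $x_0>0$ such that $|\chi_i(x)|\le e^{-cx^2}$ for $|x|\le2x_0$.

Let $T=\sum_{i\in I_l^+}\xi_i^2\mathbb 1\{|t\xi_i|\le x_0\}$. The indices with $|\omega_i|>|\xi_i|/2$ contribute at most $4\sum\omega_i^2$ to $T$. Every other index that contributes to $T$ has $|t(\xi_i+\omega_i)|\le2x_0$ and $(\xi_i+\omega_i)^2\ge\xi_i^2/4$. The product is therefore at most
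$$\exp\Big\{-ct^2\Big(T-4\sum\omega_i^2\Big)_+\Big\}.$$
By Step 1, (S1) and (S4), for $c_1$ small enough,
$$\mathbb ET\ge\sum\mathbb E\xi_i^2-\frac{|t|}{x_0}\sum\mathbb E|\xi_i|^3\ge c-C|t|\lambda\ge c/2 .$$

Write $T=\sum_aT_a$ according to the cell of $i$. By (S1) and Lemma 3.2(i),
$$\sum_a\mathbb ET_a^2\le Cs^{-4}\sum_aD_a^2\le CL^{4/3}.$$
The variable $T_a$ involves only coordinates in cells whose index is within $J$ of $a$. Thus the $T_a$ with $a$ in one residue class modulo $2J+1$ are independent, and some class has total mean $\mu\ge c$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ in Chernoff's bound, we get
$$\mathbb P(T\le\mu/2)\le\exp\Big\{-\frac{\mu^2}{8\sum_a\mathbb ET_a^2}\Big\}\le e^{-cL^{-4/3}}\le CL^4 .$$
By (S1) and Markov's inequality, $\mathbb P(4\sum\omega_i^2>\mu/4)\le C\|\Xi_0\|_F^4\le CL^4$. Hence $|\mathbb E_le^{\mathrm itS}|^2\le e^{-ct^2}+CL^4$, which proves (S5).

*Step 3: proof of (i).* Let $R$ have order $k\le4$, and choose any $k+1$ blocks. Each term of $R$ misses one of them, so $\prod_l(I-\mathbb E_l)R=0$. Telescoping gives
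$$R=\sum_lR_l,\qquad R_l=\mathbb E_l\prod_{j<l}(I-\mathbb E_j)R,\qquad\mathbb E|R_l|\le2^k\mathbb E|R|.\tag{S6}$$
The function $R_l$ does not depend on block $l$.

For $k=4$, the event $|S-x|\le|R|$ implies $|S-x|\le5|R_l|$ for some $l$. Condition on the coordinates outside block $l$, and apply (S2) with $\delta=\max(5|R_l|,1/t_0)$. By (S5), the conditional probability is at most $C(\delta+L^2)$. Taking expectations and summing over $l$ proves (i).

*Step 4: proof of (ii).* Replace $u_k$ by $\sigma_k\eta_k$, one index at a time. At step $k$, write $S=S_k+y_k\xi$, where $\xi=2\sum_jW_{0,kj}y_j$ and neither $S_k$ nor $\xi$ involves $y_k$. Put $f(x)=\mathbb Ee^{\mathrm it(S_k+x\xi)}$.

The variable $\xi^3$ has order 3. Apply (S6) to it with the four blocks that do not contain $k$, and then use (S5). For $|t|\le t_0$,
$$\sup_x|f'''(x)|\le C|t|^3\|W_{0,k\cdot}\|^3(e^{-ct^2}+L^2).$$
The first two moments of $u_k$ and $\sigma_k\eta_k$ agree, so the same bound holds for $|\mathbb Ef(u_k)-\mathbb Ef(\sigma_k\eta_k)|$. Sum over $k$ using (S4), and also apply (S5) directly to each characteristic function. This gives
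$$\big|\mathbb Ee^{\mathrm itu'W_0u}-\mathbb Ee^{\mathrm it\eta'\Sigma W_0\Sigma\eta}\big|\le C\min\{1,(\lambda+L^3)|t|^3\}(e^{-ct^2}+L^2).$$
The integral of this bound against $dt/|t|$ over $|t|\le t_0$ is at most $C\{\lambda+L^2\log(1/L)\}$.

Lemma 5.2 applies with $M=M_0$, $E=\Sigma\Xi_0\Sigma$ and $\delta=CL$. Here $\operatorname{tr}(M+E)=0$, and $t_0\le\delta^{-2}$ if $c_1$ is small. Now (S3) proves (ii). ∎

For the remaining lemmas, define
$$W=(I-\Pi)'A(I-\Pi)/s=A/s+\Xi,\qquad s\,\Xi=HG'AGH'-AGH'-HG'A .$$
The trace norm of a product is at most the product of the Frobenius norms, so
$$\sum_i|\Xi_{ii}|\le\|\Xi\|_{(1)}\le s^{-1}\|AG\|_F\|H\|_F(2+\|G\|_F\|H\|_F).\tag{S7}$$
Let $Q=\eta'\Sigma W\Sigma\eta$ and $\psi(t)=\mathbb E_Xe^{\mathrm itQ}$. Constants $c',C'$ may depend on the sequence of laws, but not on $n$.

**Lemma 5.4.** *Let $N_n\to\infty$, and let $\|\dot g(X)\|^2$ and $\|\ell(X)\|^2$ be uniformly integrable. Then $\|\Xi\|_{(1)}\le C'$ with probability tending to one.*

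*Suppose further that $y,\tilde y$ are admissible, that the pairs $(y_i,\tilde y_i)$ are conditionally independent, and that $\mathbb E_Xy_i\tilde y_i=0$. Then, for all $t,\tilde t$,*
$$\mathbb E_X\exp\{\mathrm ity'Wy+\mathrm i\tilde t\tilde y'W\tilde y\}-\psi(t)\psi(\tilde t)=o_{\mathbb P}(1).$$

*Proof.* We follow the replacement argument of [19]. By uniform integrability, $\|G\|_F+\|H\|_F\le C'$ with probability tending to one, and $\max_i\|H_{i\cdot}\|=o_{\mathbb P}(1)$. The first claim follows from (S7). Since $d_i\le\lambda s^2$, (5) gives
$$\iota:=\max_i\|W_{i\cdot}\|\le C'\big(\sqrt\lambda+\max_i\|H_{i\cdot}\|\big)=o_{\mathbb P}(1).$$
Replacing the diagonal part of either form by its conditional mean costs at most $C(\sum_iW_{ii}^2)^{1/2}\le C(\iota\|\Xi\|_{(1)})^{1/2}$ in conditional $L^2$.

After this replacement, the exponent is affine in each pair $(y_i,\tilde y_i)$. Replace the pairs one at a time by independent $N(0,\sigma_i^2I_2)$ vectors. Taylor's formula and (S1) bound the total error by $C(|t|+|\tilde t|)^3\iota\|W\|_F^2=o_{\mathbb P}(1)$. ∎

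**Lemma 5.5.** *(i) If $4nr_n\le1$, then $\mathbb P(A=0)\ge e^{-4N_n^2}$.*

*(ii) In the setting of Lemma 5.4, $u'Wu\to_dN(0,1)$ implies $\Lambda_n\to0$.*

*Proof.* (i) We use the induction behind the Lovász local lemma. Let $P_k$ be the probability that no two of $X_1,\dots,X_k$ are within distance $h_n$. A union bound over the possible neighbor of $X_{k+1}$ gives $P_k-P_{k+1}\le kr_nP_{k-1}$. By induction, $P_{k+1}\ge(1-2nr_n)P_k\ge P_k/2$ for $k<n$. Hence $P_n\ge(1-2nr_n)^n\ge e^{-4N_n^2}$.

(ii) Suppose that $\Lambda_n$ is bounded away from zero along a subsequence. By (4), some cell has mass at least $c'\sqrt{r_n}$. With probability tending to one, it contains at least $c'N_n/2$ points. Testing $A$ on the indicator vector of these points shows that $\|M_0\|_{op}\ge c_0$ with probability tending to one, for some fixed $c_0\in(0,1/2)$.

Write $M=\Sigma W\Sigma=M_0+E$. Let $\mathcal A_n$ be the event that $\|M_0\|_{op}\ge c_0$ and $\|E\|_{(1)}\le C'$. Its probability tends to one. By Lemma 5.4, $Q\mathbb 1_{\mathcal A_n}\to_dZ$. Every moment of $Q\mathbb 1_{\mathcal A_n}$ is bounded in $n$, so the moments converge as well.

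Diagonalizing $M$ and using Jensen's inequality, we obtain
$$\mathbb E_XQ^{2k}\ge2^{-2k}\mathbb E_X(Q-\operatorname{tr}M)^{2k}\ge2^{-2k}\|M\|_{op}^{2k}\,\mathbb E(Z^2-1)^{2k}.$$
Thus, for every $\epsilon>0$ and every $k$,
$$\limsup_n\mathbb P(\|M\|_{op}>\epsilon)\le\Big(\frac{2\|Z\|_{L^{2k}}}{\epsilon\|Z^2-1\|_{L^{2k}}}\Big)^{2k}.$$
The right side tends to zero as $k\to\infty$, because $\|Z^2-1\|_{L^{2k}}\ge\|Z\|_{L^{2k}}^2-1$. Hence $\|M\|_{op}=o_{\mathbb P}(1)$.

The estimation effect $E$ must therefore cancel the large eigenvalue of $M_0$, and we show that this removes variance. We have $\|E\|_F\ge c_0-o_{\mathbb P}(1)$ and $|\operatorname{tr}ME|\le\|M\|_{op}\|E\|_{(1)}=o_{\mathbb P}(1)$. From $2\|M-E\|_F^2=1$ it follows that
$$2\|M\|_F^2\le1-2c_0^2+o_{\mathbb P}(1).$$
The left side is the conditional variance of $Q$. On $\mathcal A_n$, the conditional mean of $Q$ is at most $C'$ in absolute value, and each conditional cumulant of order at least three is bounded and $o_{\mathbb P}(1)$. Minkowski's inequality and convergence of moments now give
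$$\|Z\|_{L^{2k}}\le C'+(1-2c_0^2)^{1/2}\|Z\|_{L^{2k}}\qquad\text{for every }k.$$
This is false for large $k$. ∎

To pass to residuals, put $e=u-\hat u$ and
$$\Delta=2s^{-2}\sum_{i,j}A_{ij}^2u_i^2u_j^2-1,\qquad\mathcal R^2=2\sum_{i,j}A_{ij}^2(\hat u_i\hat u_j-u_iu_j)^2 .$$
The variable $\Delta$ has conditional mean zero, and its terms are conditionally independent when they have no common index. Together with the triangle inequality, this gives
$$\mathbb E_X\Delta^2\le C\lambda^2,\qquad|\hat s/s-1|\le|\Delta|+\mathcal R/s,\qquad\mathcal R^2\le C\sum_{i,j}A_{ij}^2e_i^2(u_j^2+e_j^2).\tag{S8}$$
Since $\|A\|_{op}\le Cs$, any random vectors $x,\tilde x$ satisfy
$$\|Ax\|=O_{\mathbb P}(s),\ \ \|\tilde x-x\|=o_{\mathbb P}(1)\quad\Longrightarrow\quad\tilde x'A\tilde x=x'Ax+o_{\mathbb P}(s).\tag{S9}$$

**Lemma 5.6.** *Let Assumption 3 hold and $N_n\to\infty$. Then $\|e\|=O_{\mathbb P}(1)$, $\mathcal R=o_{\mathbb P}(s)$ and $\hat s/s\to1$ in probability. Moreover:*

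*(i) Under Assumption 4, $\hat\tau_n=u'Wu+o_{\mathbb P}(1)$.*

*(ii) If $m_n\to0$, then $\|AG\|_F=o_{\mathbb P}(s)$ and $\hat\tau_n=u'Au/s+o_{\mathbb P}(1)$.*

*Proof.* Assumption 3 gives $\|e-G\zeta\|=o_{\mathbb P}(1)$, so $\|e\|=O_{\mathbb P}(1)$. Also,
$$\mathbb E_X\max_i\Big(\sum_jA_{ij}^2u_j^2\Big)^2\le B\sum_id_i^2=B\lambda^2s^4 .$$
By (S8) and (5), $\mathcal R^2=O_{\mathbb P}(\lambda s^2+1)=o_{\mathbb P}(s^2)$ and $\hat s/s\to1$. Since $\|Au\|=O_{\mathbb P}(s)$, (S9) yields
$$\hat\tau_n=(u-G\zeta)'A(u-G\zeta)/s+o_{\mathbb P}(1).$$
Under Assumption 4, (S9) allows us to replace $\zeta$ by $V=H'u$. This proves (i).

For (ii), write $G=G_1+G_2$, where $G_1$ keeps the rows with $\|\dot g(X_i)\|\le k$. Then
$$\mathbb E\|AG_1\|_F^2\le\frac{k^2}n\,\mathbb E\sum_id_i^2\le k^2N_n^2(n^{-1}+m_n),\qquad\|AG_2\|_F\le Cs\|G_2\|_F .$$
By uniform integrability, $\sup_n\mathbb E\|G_2\|_F^2\to0$ as $k\to\infty$. Hence $\|AG\|_F=o_{\mathbb P}(s)$. It follows that $G'Au$ and $G'AG$ are $o_{\mathbb P}(s)$, which proves (ii). ∎

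## 6. Proofs

### 6.1. Theorem 3.3

We start with (ii). Since $\kappa_n\le C$, we may assume $\varepsilon_n\le1$, so that (5) applies. Write $nU_n/v_n=\varsigma\,u'Au/s$ with $\varsigma=\sqrt{n/(n-1)}\,s/\bar s$.

Apply Lemma 5.3(ii) with $\Xi_0=0$ and $b=0$. On $\mathcal E$, rescaling the argument of $\Phi_{0,\kappa_X}$ by $\varsigma$ changes its value by at most $C|\varsigma-1|$, because $|\kappa_X|\le8\|M_0\|_F^3\le C$. Taking expectations and using (5) gives the required bound with $\mathbb E[\kappa_X\mathbb 1_{\mathcal E}]$ in place of $\kappa_n$.

Let $\bar\kappa=8\bar s^{-3}\operatorname{tr}\{(\Sigma A\Sigma)^3\}$. Then $\mathbb E\bar\kappa=\kappa_n(1+O(1/n))$. Also $|\bar\kappa|\le C\bar s^{-3}\sum_id_i^2$, so $\|\bar\kappa\|_{L^2}\le C\varepsilon_n$. On both $\mathcal E$ and $\mathcal E^c$,
$$|\kappa_X\mathbb 1_{\mathcal E}-\bar\kappa|\le C|\bar\kappa|\,|s^2/\bar s^2-1|.$$
The Cauchy–Schwarz inequality therefore gives
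$$|\mathbb E[\kappa_X\mathbb 1_{\mathcal E}]-\kappa_n|\le C\varepsilon_n\lambda_n.\tag{S10}$$
This proves (ii), and with it the sufficiency in (i).

Conversely, suppose that the limit is $N(0,1)$. If $N_n$ were bounded along a subsequence, Lemma 5.5(i) would give the statistic an atom at zero of mass bounded away from zero. So $N_n\to\infty$, and $\varsigma\to1$ in probability. Lemma 5.5(ii) with $G=H=0$ gives $\Lambda_n\to0$. ∎

### 6.2. Theorem 3.4

(i) By (4), $m_n\le C\sqrt{r_n}\le C\Lambda_n\to0$. Lemma 5.6(ii), (5) and Theorem 3.3 give the result.

(ii) As above, Lemma 5.5(i) forces $N_n\to\infty$. By Lemma 5.6, $\hat\tau_n=u'Wu+o_{\mathbb P}(1)$, where we take $\ell=0$ in the case $m_n\to0$. Apply Lemma 5.5(ii). The same argument works along any subsequence. ∎

### 6.3. Theorem 3.5

Since $b_n$ and $\kappa_n$ are bounded, we may assume $\varepsilon_n\le1$ in proving (i). The factor $\sqrt{n/(n-1)}$ changes the left side of (6) by $O(1/n)$, so it suffices to treat $\tau=\hat u'A\hat u/\hat s$.

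*Step 1: the leading quadratic form.* Fix regressors with $s>0$. The rows of $G$ and $H$ have norm at most $Bn^{-1/2}$. By Lemma 3.2(i) and (S7),
$$\|AG\|_F\le B\Big(\frac1n\sum_id_i^2\Big)^{1/2}\le CLs,\qquad\|\Xi\|_{(1)}\le CL .$$
The formula for $\Xi$ also gives $\sum_i\Xi_{ii}^2\le CL^2/n$.

Let $W_0$ be $W$ with its diagonal removed, and put $b_X=\sum_i\Xi_{ii}\sigma_i^2$. Then
$$u'Wu=S_0+\Delta_1,\qquad S_0=b_X+u'W_0u,\qquad\Delta_1=\sum_i\Xi_{ii}(u_i^2-\sigma_i^2).$$
Lemma 5.3 applies to $S_0$. Suppose for now that $L\le c$. Then $\mathbb E_XS_0^2\le C$ and $\mathbb E_X\Delta_1^2\le C\lambda^2$.

*Step 2: the remainder.* Define
$$\Psi=1+\|V\|^2+\frac{\|G'Au\|^2}{L^2s^2}+\frac{\|Au\|^2}{s^2}+\frac1{s^2}\sum_{i,j}A_{ij}^2u_j^2 .$$
This is a quadratic polynomial in $u$, and $\mathbb E_X\Psi^2\le C$ by (S1). Let $\mathcal G$ be the event that $\|\zeta-V\|\le Bn^{-1/4}(1+\|V\|)$ and $\|\hat\beta-\beta_0\|\le1/B$. By Assumption 5 and Chebyshev's inequality, $\mathbb P(\mathcal G^c)\le Cn^{-1/2}$. On $\mathcal G$, Taylor's formula gives
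$$\max_i|e_i|\le C\sqrt{\Psi/n},\qquad e-GV=G(\zeta-V)+\rho,\qquad\|\rho\|\le C\Psi/\sqrt n .$$
Since $(I-\Pi)u=u-GV$,
$$\hat u'A\hat u-s\,u'Wu=\{G(\zeta-V)+\rho\}'A(e+GV-2u).$$
The part involving $\zeta-V$ is at most $Cn^{-1/4}Ls\Psi$ in absolute value, and the part involving $\rho$ is at most $Cn^{-1/2}s\Psi^{3/2}$. Now $n^{-1/4}L\le n^{-1/2}+L^2$ and $n^{-1/2}\le C\lambda$. Using (S8) for the denominator, we obtain on $\mathcal G$
$$|\hat u'A\hat u/s-u'Wu|\le C(\lambda+L^2)\Psi^2,\qquad\mathcal R\le C\lambda s\Psi,\qquad|\hat s/s-1|\le|\Delta|+C\lambda\Psi.\tag{S11}$$
The last bound exceeds $1/2$ with conditional probability at most $C\lambda$. On the rest of $\mathcal G$,
$$|\tau-S_0|\le C\big\{(\lambda+L^2)\Psi^2+|\Delta_1|+|S_0\Delta|+\lambda|S_0\Psi|\big\}.$$
Each of the four terms is the absolute value of a function of order 4, and has conditional mean at most $C(\lambda+L^2)$.

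If the indicators of $\tau\le x$ and $S_0\le x$ differ, then $|S_0-x|\le|\tau-S_0|$. A union bound over the four terms and both parts of Lemma 5.3 give
$$\sup_x|\mathbb P_X(\tau\le x)-\Phi_{b_X,\kappa_X}(x)|\le C(\lambda+L^{4/3})+\mathbb P_X(\mathcal G^c).\tag{S12}$$
This bound also holds for $L>c$, since its left side is at most $1+CL$.

*Step 3: averaging.* We have $b_X=(\bar s/s)\bar b$, where
$$\bar b=\bar s^{-1}\{\operatorname{tr}(G'AG\,H'\Sigma^2H)-2\operatorname{tr}(H'\Sigma^2AG)\}.$$
By Lemma 3.2(ii), each entry of $G'AG/\bar s$ and of $H'\Sigma^2AG/\bar s$ has mean $O(\sqrt{r_n})$ and standard deviation $O(\sqrt{r_n}\lambda_n)$. Each entry of $H'\Sigma^2H-\Omega$ has $L^2$ norm $O(n^{-1/2})$. Replacing the three matrices by their means turns $\bar b$ into $\sqrt{(n-1)/n}\,b_n$. Hence
$$\mathbb E|\bar b-b_n|\le C\varepsilon_n\lambda_n,\qquad\|\bar b\|_{L^2}\le C\varepsilon_n .$$
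The argument for (S10) now yields
$$\mathbb E|b_X\mathbb 1_{\mathcal E}-b_n|\le C\varepsilon_n\lambda_n.\tag{S13}$$
The function $\Phi_{b,\kappa}$ is affine in $(b,\kappa)$. Integrating (S12) over $\mathcal E$ and using (5), (S10) and (S13) proves (6). The bound on $\mathcal K_n$ follows from $|b_n|+\kappa_n\le C\Lambda_n$ and $\lambda_n\le\varepsilon_n$.

*Step 4: the exact order.* If $N_n\Lambda_n\to\infty$, then $\varepsilon_n/\Lambda_n\to1$ and $\lambda_n=o(\Lambda_n)$. The upper bound in (ii) follows from (i).

Suppose that $\mathcal K_n/\Lambda_n\to0$ along a subsequence. Since $\Lambda_n\le C$, we have $\mathcal K_n\to0$, and Theorem 3.4(ii) gives $\Lambda_n\to0$ along that subsequence. The right side of (6) is then $o(\Lambda_n)$. Taking $x=1$ in (6) gives $b_n=o(\Lambda_n)$, and taking $x=0$ then gives $\kappa_n=o(\Lambda_n)$. This contradicts $\kappa_n\asymp\Lambda_n$. Finally, $N_n\Lambda_n\ge nr_n$ because $\Lambda_n\ge\sqrt{r_n}$. ∎

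### 6.4. Theorem 3.6

Write $\mathbb E^*$ for expectation given the data, and put $\mathsf U=\operatorname{diag}(u_i)$.

*(i)* Let $y=\mathsf U\eta$ and $y^*=\hat{\mathsf U}\eta$. We have
$$\mathbb E^*\|\Pi(y-y^*)\|^2\le\|e\|^2\|G\|_F^2\max_i\|H_{i\cdot}\|^2=o_{\mathbb P}(1).$$
With (7), this gives $\|u^*-(y^*-\Pi y)\|=o_{\mathbb P}(1)$. Also $\|A(y^*-\Pi y)\|=O_{\mathbb P}(s)$. By (S9),
$$u^{*\prime}Au^*=s\,y'Wy+(y^{*\prime}Ay^*-y'Ay)+2(y-y^*)'AGH'y+o_{\mathbb P}(s).$$
The second term has bootstrap second moment $\mathcal R^2=o_{\mathbb P}(s^2)$. For the third, $H'y=O_{\mathbb P}(1)$ and
$$\mathbb E^*\|G'A(y-y^*)\|^2\le\|e\|^2\|G\|_F^2\max_id_i=o_{\mathbb P}(s^2).$$
Hence $\tau_n^*=y'Wy+o_{\mathbb P}(1)$.

Let $\tilde y=\mathsf U\tilde\eta$, with $\tilde\eta$ an independent copy of $\eta$. Lemma 5.4, used with $\tilde t=0$ and with $\tilde t=-t$, gives
$$\mathbb E_X\big|\mathbb E^*e^{\mathrm ity'Wy}-\psi(t)\big|^2=o_{\mathbb P}(1).$$
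Lemmas 5.4 and 5.6 also give $\mathbb E_Xe^{\mathrm it\hat\tau_n}=\psi(t)+o_{\mathbb P}(1)$.

The distance $\int|\chi_1-\chi_2|e^{-t^2}dt$ between characteristic functions metrizes weak convergence. By dominated convergence, both laws in (i) approach the conditional law of $Q$ in this distance, in probability. With probability tending to one, the latter law lies in the weakly compact set of laws with second moment at most $C'$. A subsequence argument therefore gives the same convergence in Lévy distance.

Let $c_X(\cdot)$ be the quantile function of $\hat\tau_n$ under $\mathbb P_X$. For each small $\delta>0$, with probability tending to one,
$$c_X(1-\alpha-\delta)-\delta\le c_\alpha^*\le c_X(1-\alpha+\delta)+\delta.\tag{S14}$$
For $\delta\le\epsilon$, this gives $\mathbb P(\hat\tau_n>c^*_\alpha+\epsilon)\le\alpha+\delta+o(1)$. Let $\delta\to0$.

*(ii)* If $m_n\to0$, then $\|\Xi\|_{(1)}=o_{\mathbb P}(1)$ by (S7) and Lemma 5.6(ii). Thus the conditional variance of $Q$ tends to one. The inequality of Carbery and Wright [4] states that a quadratic polynomial $Q$ in Gaussian variables satisfies
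$$\sup_x\mathbb P(|Q-x|\le\delta)\le C\delta^{1/2}(\operatorname{Var}Q)^{-1/4}.$$
With the Lévy approximation above, it follows that $\sup_x\mathbb P_X(|\hat\tau_n-x|\le\delta)\le C\sqrt\delta+o_{\mathbb P}(1)$. By (S14), the rejection probability is within $C\sqrt\delta+o(1)$ of $\alpha$. Let $\delta\to0$.

If Assumption 4 is dropped and $\hat\Pi=0$, the same proof applies with $\ell=0$, by Lemma 5.6(ii).

*(iii)* Here $L=O_{\mathbb P}(\Lambda_n)$ and $\lambda=o_{\mathbb P}(\Lambda_n)$. Write $\tau_n^*=\eta'(\hat M+\hat E)\eta$, where
$$\hat M=\hat{\mathsf U}A\hat{\mathsf U}/\hat s,\qquad\hat s\hat E=\hat T'A\hat T-\hat{\mathsf U}A\hat T-\hat T'A\hat{\mathsf U},\qquad\hat T=\hat\Pi\hat{\mathsf U}.$$
Then $2\|\hat M\|_F^2=1$ and $\operatorname{tr}\hat M=0$. We compare $\hat M$ with $\tilde M=\mathsf UA\mathsf U/s$, and $\hat E$ with $\tilde E=\mathsf U\Xi\mathsf U$.

By (S11), $\|\hat M-\tilde M\|_F=o_{\mathbb P}(\Lambda_n)$. The conditional $L^2$ norm of $\sum_{i\in\mathcal C_a}\|\tilde M_{i\cdot}\|^2$ is at most $CD_a/s^2$, so Lemma 5.1 gives $\mathbb E_X\|\tilde M\|_{(3)}^3\le CL$. Next,
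$$s^3\operatorname{tr}\tilde M^3=\sum_{i,j,k}A_{ij}A_{jk}A_{ki}u_i^2u_j^2u_k^2 .$$
This sum has mean $n(n-1)(n-2)v_n^3\kappa_n/8\asymp n^3\pi_3\to\infty$. As in Lemma 3.2(ii), its variance is at most $C\sum_{k=3}^5n^k\pi_k=o((n^3\pi_3)^2)$. By Hölder's inequality for Schatten norms,
$$\|\hat M\|_{(3)}^3=O_{\mathbb P}(\Lambda_n),\qquad8\operatorname{tr}\hat M^3=\kappa_n+o_{\mathbb P}(\Lambda_n).$$

We have $\|\hat{\mathsf U}-\mathsf U\|_{op}=O_{\mathbb P}(n^{-1/2})$. The largest row norm of $\Pi\mathsf U$ is $O_{\mathbb P}(n^{-1/2})$, and that of $\hat T-\Pi\mathsf U$ is $o_{\mathbb P}(n^{-1/2})$. Any matrix $T$ whose $n$ rows have norm at most $n^{-1/2}$ satisfies $\|T\|_F\le1$ and
$$\|AT\|_F^2+\|\mathsf UAT\|_F^2\le\frac1n\sum_i(1+u_i^2)d_i^2=O_{\mathbb P}(\Lambda_n^2s^2).$$
Therefore $\|\tilde E\|_F=O_{\mathbb P}(\Lambda_n)$ and $\|\hat E-\tilde E\|_F=o_{\mathbb P}(\Lambda_n)$. Both $\hat E$ and $\tilde E$ have rank at most $2p$, so the same bounds hold in trace norm. By (S13),
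$$\operatorname{tr}\hat E=b_X+\Delta_1+o_{\mathbb P}(\Lambda_n)=b_n+o_{\mathbb P}(\Lambda_n).$$

Apply Lemma 5.2 given the data, with $b=\operatorname{tr}\hat E$ and $\delta=O_{\mathbb P}(\Lambda_n)$. It gives
$$\sup_x|\mathbb P^*(\tau_n^*\le x)-\Phi_{b_n,\kappa_n}(x)|=o_{\mathbb P}(\Lambda_n).$$
Combining this with (6) completes the proof. ∎
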